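# Higher-Order Offline Shift: Sharp End-to-End Bounds for Mean-Field Diffusion Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field diffusion planners learn to control $N$ interacting agents from logged episodes. The guarantee of Li, Wang and Jin bounds the welfare gap by a score error, a mean-field error of order $1/\sqrt N$, and a term linear in the offline shift $\epsilon_{\rm off}$. No amount of training reduces the last term. We show that its order can be raised, because the $1/\sqrt N$ fluctuations of the logged population reveal derivatives of the dynamics with respect to the mean field. Suppose the dynamics have $k$ such derivatives, the fluctuations are non-degenerate, and the data cover the behavior of a single agent. A pessimistic planner built on the trained diffusion model then has error floor $O(\epsilon_{\rm off}^k+N^{-k/2})$ against Lipschitz policies. We determine the score accuracy needed to remove each lower-order term and prove a matching lower bound for all planners. For $k=2$, the quadratic floor is reached with a number of episodes independent of $N$. Without coverage or higher smoothness, the same planner satisfies a bound of the earlier form.

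## 1 Introduction

Offline reinforcement learning seeks a good policy using only logged experience. Diffusion planners do so by fitting a generative model to the logs and planning with it (Janner et al., 2022). Li, Wang and Jin (2026) extended this approach to **many-agent systems** with MF-Diffuser. Their main result (Theorem 4.2 there) has the form

$$
J(\pi^*)-J(\hat\pi)\ \lesssim\ \frac{\sqrt\varepsilon}{1-\gamma}+e^{c_0}\frac{H^2L}{\sqrt N}+C\,\epsilon_{\rm off}. \tag{1}
$$

Here $\varepsilon$ is a score error, $H$ is the horizon, and $L$ is a Lipschitz constant with $HL\le c_0$. The shift $\epsilon_{\rm off}$ is the total variation distance between one agent's trajectory laws under the optimal and behavior policies. Their statement also contains a subdivision term, which is a second bound on the same score error.

The last term in (1) is what one would pay for imitating the behavior policy. So (1) does not certify an improvement on the data. Going beyond it raises three difficulties. **(C1)** A better policy moves the whole population, and a move of size $\Delta$ appears in the logs with probability $e^{-\Omega(N\Delta^2)}$. **(C2)** A per-agent error $\varepsilon$ is a joint error $N\varepsilon$, so Pinsker's inequality on the joint space loses a factor $\sqrt N$. **(C3)** Weighting trajectories by individual returns can reduce social welfare.

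Our starting point is that a finite population perturbs itself. Its mean field fluctuates by $N^{-1/2}$, so a model with per-agent error $\varepsilon$ determines the $j$-th derivative of the dynamics to within about $\sqrt{\varepsilon N^j}$. This leads to four contributions.

1. **Extrapolation from Population Fluctuations** (C1). Proposition 4.1 transfers accuracy to unseen populations at a cost polynomial in $N$.
2. **Higher-order Planning Guarantee** (C1–C3). Theorem 4.2 raises the order of both non-score terms in (1). For twice differentiable dynamics, a fixed horizon, and a Lipschitz comparator with bounded single-agent coverage, it gives
$$
J(\pi^*)-J(\hat\pi)\ \lesssim\ \sqrt\varepsilon+\epsilon_{\rm off}\min\{1,\sqrt{N\varepsilon}\}+\epsilon_{\rm off}^2+\frac1N .
$$
3. **Arbitrary Generators and Finite Data** (C1). Theorem 4.4 treats unstructured trajectory models. It also shows that, for $k\ge2$, about $N^{k-2}/\Delta^2$ episodes suffice to reach the floor $\Delta^k$.
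4. **Matching Lower Bound** (C1). Theorem 4.5 shows that the floor, each intermediate term, and this episode count are optimal.

Our planner differs from the guided sampler of MF-Diffuser, for the reason given in Section 3.1. We analyze its statistical error and not its running time.

## 2 Problem Setup

**Mean-field MDP.** States and actions lie in Borel subsets $\mathcal S,\mathcal A$ of Euclidean spaces. At step $h\in\{0,\dots,H-1\}$, agent $i$ has the state-action pair $z_h^i=(s_h^i,a_h^i)$. Agents interact through

$$
m_h=\frac1N\sum_{i=1}^N\phi(s_h^i).
$$

Here $\phi$ is a known measurable map into a separable Hilbert space, and its range has diameter at most one. Let $\mathbb M$ be the closed convex hull of that range. This formulation includes kernel mean embeddings and arbitrary dependence on the distribution over a finite state space. The proof of (1) likewise works with linear functionals of the empirical measure.

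Initial states are i.i.d. with a known law $\mu_0$. Given the past, agents independently draw actions from a shared *policy* $\pi_h(\cdot\mid s_h^i,m_h)$. They then independently draw next states from a *model* $Q_h(\cdot\mid z_h^i,m_h)$, for $h\le H-2$. Write $\mathbb P^{\pi,Q}$ for the law of an episode and $d_h^{\pi,Q}$ for the law of $z_h^1$. For known rewards $r_h\in[0,1]$ and $\gamma\in(0,1]$, set

$$
J_Q(\pi)=\mathbb E^{\pi,Q}\sum_{h<H}\frac{\gamma^h}{N}\sum_{i=1}^N r_h(z_h^i,m_h),
\qquad \bar H=\sum_{h<H}\gamma^h .
$$

The true model is $P$ and the behavior policy is $\beta$. Both are unknown. We abbreviate $J=J_P$ and $d_h^\pi=d_h^{\pi,P}$.

**Score-based Generative Model.** A score network $\mathbf s_\theta$ is trained on single-agent data conditioned on the mean field. It supplies samplers $\hat\beta_h(\cdot\mid s,m)$ and $\hat P_h(\cdot\mid z,m)$.

Let $p$ be one of the true conditional laws, and let $p_u$ be its evolution under $dX_u=-X_u\,du+\sqrt2\,dW_u$. Let $\hat p$ be the output of the learned reverse SDE started from $\mathcal N(0,I)$ at time $T$. Under the regularity conditions of Song et al. (2021, Theorem 1),

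$$
\mathrm{KL}(p\|\hat p)\le\int_0^T\mathbb E_{p_u}|\mathbf s_\theta-\nabla\log p_u|^2\,du+\mathrm{KL}(p_T\|\mathcal N(0,I)).
$$

Let $\varepsilon\in(0,1]$ bound the right side, summed over one agent's draws and averaged over the data. The chain rule gives

$$
\mathrm{KL}\big(\mathbb P^{\beta,P}\,\big\|\,\mathbb P^{\hat\beta,\hat P}\big)\le N\varepsilon. \tag{2}
$$

We use the score error only through (2), which also makes sense for discretized samplers and finite spaces. The error is measured against the data law, so no accuracy on a value-tilted law is assumed.

**Two Kinds of Shift.** For laws $d,d_0$ on $\mathcal S\times\mathcal A$ and $B\ge1$, put $\phi(d)=\mathbb E_d\,\phi(s)$ and $O_B(d\|d_0)=\sup_E[d(E)-Bd_0(E)]$. The *population shift* and the *uncovered mass* of a policy are

$$
\Delta(\pi)=\max_{h\le H-2}|\phi(d_h^\pi)-\phi(d_h^\beta)|,
\qquad
O_B(\pi)=\max_{h\le H-2}O_B(d_h^\pi\|d_h^\beta).
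$$

Both are at most $\epsilon_{\rm off}(\pi)$, the total variation distance between the single-agent trajectory laws of $\pi$ and $\beta$. The uncovered mass is zero whenever $d_h^\pi\le Bd_h^\beta$ for every $h$.

## 3 Pessimistic Mean-field Planning

### 3.1 Why Value Weighting Is Not Enough

The analysis of MF-Diffuser targets the data law tilted by $e^{R/\alpha}$. Here $R$ is one agent's return under a fixed population flow, and $\alpha$ is a temperature. This tilt ignores the agent's effect on the others.

For example, let $H=2$ and let all agents start in the same state. Take $s_1=a_0\in\{0,1\}$, $\phi(s)=s$, $r_0=0$ and $r_1=(1+s_1-m_1^2)/2$. Choosing action $1$ with probability $p$ gives welfare $\frac\gamma2[1+(1-\frac1N)p(1-p)]$. The optimum is $p=1/2$. If this is also the behavior policy, then $\epsilon_{\rm off}=0$.

Exact sampling from the tilted law gives $p_\alpha=(1+e^{-\gamma/(2\alpha)})^{-1}$. It loses $\frac\gamma2(1-\frac1N)(p_\alpha-\frac12)^2$, which does not vanish as $N$ grows. The example is discrete, so it lies outside the log-Sobolev hypothesis of (1). It does show that our assumptions require a different planning rule.

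### 3.2 Planning Against Consistent Environments

We keep every environment that could have produced the trained model:

$$
\mathcal V=\Big\{Q:\ \mathrm{KL}\big(\mathbb P^{\beta',Q}\|\mathbb P^{\hat\beta,\hat P}\big)\le N\varepsilon\ \text{ for some admissible pair }(\beta',Q)\Big\}. \tag{3}
$$

Admissibility and the policy class $\Pi$ are defined below. Following the pessimism principle of Uehara and Sun (2022), we return

$$
\hat\pi\in\arg\max_{\pi\in\Pi}\ \inf_{Q\in\mathcal V}J_Q(\pi). \tag{4}
$$

The data enter only through the trained model and the error bound $\varepsilon$. If (4) is solved approximately, the optimization error is added to each bound.

## 4 Theoretical Analysis

**Standing assumptions.** Fix an integer $k\ge1$.

**(A1) Lipschitz regularity.** Rewards are $L_r$-Lipschitz in $m$. A policy or model is *Lipschitz* if replacing $m$ by $m'$ changes each of its kernels by at most $L|m-m'|$ in total variation. The class $\Pi$ consists of all Lipschitz policies, which includes every policy that ignores $m$. Put $c_0=HL$.

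**(A2) Smoothness.** A Lipschitz model is *$k$-smooth* if the following holds. For all $h$, $z$, Borel sets $E$ and $\bar m\in\mathbb M$, there are homogeneous polynomials $f_j$ of degree $j$, with $|f_j(v)|\le L|v|^j$, such that

$$
\Big|Q_h(E\mid z,m)-Q_h(E\mid z,\bar m)-\sum_{j=1}^{k-1}f_j(m-\bar m)\Big|\le L_k|m-\bar m|^k\qquad(m\in\mathbb M).
$$

Here $0\le L_k\le L$, and $L_1=L$.

**(A3) Non-degeneracy, required only for $k\ge2$.** Features lie in $\mathbb R^D$. A pair $(\beta',Q)$ is *non-degenerate* if two conditions hold, for fixed $\sigma,\kappa>0$. First, $\phi$ has covariance at least $\sigma^2I$ under $\mu_0$ and under every $Q_h(\cdot\mid z,m)$. Second, $\beta'_h(\cdot\mid s,m)\ge\kappa\,\beta'_h(\cdot\mid s,m')$ for all $h,s,m,m'$. The second condition holds for softmax policies with bounded logits and for policies that ignore $m$.

A pair $(\beta',Q)$ is *admissible* if $\beta'\in\Pi$, $Q$ is $k$-smooth, and (A3) holds when $k\ge2$. We assume that $(\beta,P)$ is admissible. For $k=1$ this requires only (A1).

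Throughout, $N\ge N_0$, where $N_0=N_0(k,D,\sigma)$ comes from Lemma B.4, and $N_0=1$ if $k=1$. Constants $C$ depend only on $c_0,L_r,k$ and, when $k\ge2$, on $D,\sigma,\kappa$. As in (1), their dependence on $c_0$ is exponential. All proofs are in Appendix B.

**Extrapolation from Population Fluctuations.** The cost of moving the population a distance $\rho$ is described by

$$
\Psi(\rho,x)=\sum_{j=1}^{k-1}\rho^j\min\big\{L,\sqrt{xN^j}\big\}+L_k\rho^k .
$$

**Proposition 4.1 (Extrapolation).** *Fix $h\le H-2$. Let $(z,m)$ be distributed as $(z_h^1,m_h)$ under an admissible pair. Let $(z',m')$ be distributed as the same variables under any Lipschitz policy and Lipschitz model. Let $d_0$ and $d$ be the laws of $z$ and $z'$. For two $k$-smooth models $Q,Q'$, put $U(z,m)=\mathrm{TV}(Q_h(\cdot\mid z,m),Q'_h(\cdot\mid z,m))$. Suppose a measurable function $g$ with values in $[0,1]$ satisfies*

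$$
\mathbb E[1-g(z,m)]\le q,\qquad \mathbb E[g(z,m)U(z,m)^2]\le\varepsilon_0 .
$$

*Then for every $B\ge1$, with $\rho=|\phi(d)-\phi(d_0)|+\sqrt{\log(eB)/N}$,*

$$
\mathbb E\,U(z',m')\le O_B(d\|d_0)+C\big[Bq+\sqrt{B\varepsilon_0}+\Psi(\rho,B\varepsilon_0)\big].
$$

No density ratio between the laws of $m'$ and $m$ appears.

**Planning Error Decomposition.** Our main result applies this inequality to every environment in (3).

**Theorem 4.2 (Higher-order Planning Guarantee).** *Suppose that $\hat\beta\in\Pi$, that $\hat P$ is $k$-smooth, and that (2) holds. Let $\hat\pi$ be given by (3)–(4). For every $\pi\in\Pi$ and every $B\ge1$, with $\rho=\Delta(\pi)+\sqrt{\log(eB)/N}$,*

$$
J(\pi)-J(\hat\pi)\le C\bar H^2\Big[\underbrace{B\sqrt\varepsilon}_{(a)}+\underbrace{O_B(\pi)}_{(b)}+\underbrace{\sum_{j=1}^{k-1}\rho^j\min\{L,\sqrt{B\varepsilon N^j}\}}_{(c)}+\underbrace{L_k\rho^k}_{(d)}\Big]. \tag{5}
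$$

*In addition,*

$$
J(\hat\pi)\ge J(\beta)-C\bar H\sqrt\varepsilon. \tag{6}
$$

Term **(a)** is the score error, and it does not depend on $N$. Term **(b)** charges only for single-agent behavior that the data fail to cover. The planner does not know $B$, so the bound can be optimized over it.

Term **(c)** contains the first $k-1$ orders of the population shift. Training removes each of them, and the $j$-th begins to shrink once $B\varepsilon<L^2N^{-j}$.

Term **(d)** is the remaining floor. For fixed $B$ it is $O(\Delta^k+N^{-k/2})$, in place of $\epsilon_{\rm off}+N^{-1/2}$ in (1). It vanishes for the class of dynamics that are polynomials of degree below $k$ in $m$, where $L_k=0$.

The optimal policy in (1) need not be Lipschitz, so we also treat arbitrary comparators.

**Corollary 4.3 (Arbitrary Comparators).** *In the setting of Theorem 4.2, let $\pi^*$ be any measurable policy, and put $\omega=\max_h\mathbb E^{\pi^*,P}|m_h-\mathbb Em_h|$.*

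*(i) Without any coverage,*

$$
J(\pi^*)-J(\hat\pi)\le C\bar H\sqrt\varepsilon+\bar HL_r\big(\omega+C/\sqrt N\big)+(1+L_r)\bar H\,\epsilon_{\rm off}(\pi^*).
$$

*(ii) Inequality (5) holds for $\pi^*$ after adding $C\bar H^2(\omega+N^{-1/2})$.*

The proof of (1) applies propagation of chaos to $\pi^*$, which corresponds to $\omega=O(N^{-1/2})$. With $L_r=L$, part (i) then recovers the form of (1) with $H^2L/\sqrt N$ reduced to $\bar HL/\sqrt N$. This holds already for $k=1$ and uses no log-Sobolev inequality.

**Arbitrary Generators and Finite Data.** When the joint error is small, the generator needs no structure. Write $\mathsf h^2(\mathbb P,\mathbb Q)=1-\int\sqrt{d\mathbb P\,d\mathbb Q}$ for the squared Hellinger distance.

**Theorem 4.4 (Episode-level Accuracy).** *Let $\mathcal V$ be any set of $k$-smooth models containing $P$. Suppose each $Q\in\mathcal V$ has a policy $\beta'$ with $\mathsf h^2(\mathbb P^{\beta,P},\mathbb P^{\beta',Q})\le\delta$. Then the policy (4) satisfies, for all $\pi\in\Pi$ and $B\ge1$, with $\rho$ as in Theorem 4.2,*

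$$
J(\pi)-J(\hat\pi)\le C\bar H^2\big[B\delta+\sqrt{B\delta/N}+O_B(\pi)+\Psi(\rho,B\delta/N)\big]. \tag{7}
$$

*The hypothesis holds in both of the following cases.*

*(i) Let $\hat{\mathbb P}$ be any law on episodes, such as the output of a joint trajectory diffusion, with $\mathrm{KL}(\mathbb P^{\beta,P}\|\hat{\mathbb P})\le N\varepsilon$. Use it in place of $\mathbb P^{\hat\beta,\hat P}$ in (3). Then one may take $\delta=2N\varepsilon$.*

*(ii) Let $\mathcal M\ni P$ be a finite class of $k$-smooth models, and put $\ell=\log(2|\mathcal M|/p)$. Given $n$ independent episodes, let $\mathcal V$ contain the models whose transition log-likelihood is within $\ell$ of the maximum. With probability at least $1-p$, one may take $\delta=3\ell/(2n)$.*

For $k=2$, case (ii) and the inequality $2ab\le a^2+b^2$ give

$$
J(\pi)-J(\hat\pi)\le C\bar H^2\Big[\frac{B\ell}{n}+O_B(\pi)+\Delta(\pi)^2+\frac{\log(eB)}N\Big].
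$$

**Matching Lower Bound.** No planner can improve the dependence on $\varepsilon$, $N$ and $\Delta$.

**Theorem 4.5 (Optimality).** *For each $k\ge1$ there are $c_k,K>0$ with the following property. Let $B\ge4$, $0<\Delta\le1/4$, $0<\varepsilon\le1$ and $N\Delta^2\ge K+2\log(1/\varepsilon)$. Consider any randomized planner that receives $\beta$, a $k$-smooth $\hat P$ satisfying (2) with $\hat\beta=\beta$, and $n\le1/(N\varepsilon)$ episodes. Its output may be centralized and history-dependent. There are admissible instances with $H=3$, $D=1$, $L=L_k=\kappa=1$ and $\sigma^2=3/16$ as follows.*

*(i) In the first, every $\pi\in\Pi$ has $O_B(\pi)=0$ and $\Delta(\pi)\le\Delta$, and*

$$
\sup_{\pi\in\Pi}J(\pi)-\mathbb EJ(\hat\pi)\ \ge\ c_k\gamma^2\Big[\sum_{j=0}^{k-1}\Delta^j\min\{1,\sqrt{B\varepsilon N^j}\}+\Delta^k\Big].
$$

*(ii) In the second, an optimal policy $\pi^*\in\Pi$ has $O_2(\pi^*)=0$ and $\epsilon_{\rm off}(\pi^*)\le3\Delta$, and $J(\pi^*)-\mathbb EJ(\hat\pi)\ge c_k\gamma^2\Delta^k$.*

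In this range of parameters, (5) is therefore sharp for fixed $B$. If also $N\Delta^2\ge\log(eB)$, terms (c) and (d) are sharp in $B$ as well. Part (ii) shows that the exponent of $\epsilon_{\rm off}$ cannot exceed $k$, even when the score error is exponentially small in $N\Delta^2$.

For $k\ge2$, the two theorems also determine the number of episodes needed to reach the floor. If $O_B(\pi)=0$ and $N\Delta^2\ge\log(eB)$, then (7) is $O(\bar H^2\Delta^k)$ once

$$
n\ge \ell\,B\,N^{k-2}/\Delta^2 .
$$

Conversely, take $\varepsilon=1/(nN)$ and the term $j=k-1$ in Theorem 4.5. For small $\Delta$ in its range, a gap of $O(\Delta^k)$ requires $n\gtrsim BN^{k-2}/\Delta^2$. Removing the linear term thus takes a number of episodes independent of $N$, and each further order costs a factor $N$.

## 5 Conclusion

Under single-agent coverage, the cost of offline shift depends on how far the population moves and how smoothly the dynamics respond. With $k$ derivatives, the optimal floor has order $k$. The lower orders are learned from fluctuations already present in the logs.

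**Limitations.** (i) We give no efficient algorithm for (4), and the planner needs the constants of the model class and a bound on the error. (ii) For $k\ge2$, we assume finite-dimensional, non-degenerate features, and the constants are not explicit. (iii) The lower bound is for a fixed horizon and shifts above the fluctuation scale. It leaves a factor $\sqrt B$ open in term (a). (iv) Against non-Lipschitz comparators, the term $\omega+N^{-1/2}$ remains.

**Future Work.** Natural next steps are to implement (4) by guided sampling, to learn the features, and to determine the optimal dependence on the horizon.

## Appendix A: Related Work

**Mean-field Diffusion Planners.** Park et al. (2024) introduced mean-field diffusion models, and Li, Wang and Jin (2026) developed them into an offline planner. We take the problem, and the aim of a guarantee in per-agent quantities, from the latter. Our proofs do not use their results.

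**Offline Mean-field RL.** Chen et al. (2021) prove an $n^{-1/2}$ guarantee for pessimistic value iteration under a coverage condition. Makkar et al. (2026) learn the aggregate statistic and bound a Nash gap through a coefficient that measures transfer across population flows. In both works, coverage involves the population. We assume coverage of one agent only, and Theorem 4.5 shows that a floor is then unavoidable. Brunnbauer et al. (2025) give an offline algorithm for mean-field games based on off-policy estimates of the flow.

**Interference in Experiments.** The closest precedent for our mechanism is Li and Wager (2022), who estimate a derivative by regressing on natural fluctuations of a neighborhood aggregate. Farias et al. (2022) obtain second-order bias, and higher-order expansions, for policy evaluation under Markovian interference. Loomba and Eckles (2026) relate off-policy bias in networks to a Taylor remainder. These works estimate treatment effects. Our contribution is a planning guarantee in terms of generative error, with the sharp joint dependence on $\varepsilon$, $N$ and $\Delta$ at every order.

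**Extrapolation and Standard Tools.** Kalavasis et al. (2024) use polynomial anti-concentration to transfer error beyond bounded density ratios. Pfister and Bühlmann (2024) extrapolate through derivative bounds. Proposition 4.1 uses both ideas. Lemma B.1 adapts the coupling of Sznitman (1991), Lemma B.2 is the duality argument of Bobkov and Götze (1999), and Lemma B.3 is a many-agent version of the simulation lemma of Kearns and Singh (2002). The likelihood argument for Theorem 4.4(ii) is standard, and the lower bound uses Le Cam's two-point method.

## Appendix B: Proofs

We write $\|\cdot\|_p$ for the $L^p$ norm and use two elementary facts. First, $|\phi(d)-\phi(d')|\le\mathrm{TV}(d,d')$. Second, for at most $N$ independent centered Hilbert-valued variables with $|Y_i|\le1$,

$$
\Big\|N^{-1/2}\sum_iY_i\Big\|_p\le C\sqrt p\qquad(p\ge1). \tag{8}
$$

Indeed, the second moment is at most one, and McDiarmid's inequality gives a Gaussian tail for the norm around its mean.

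### B.1 Concentration and Simulation

**Lemma B.1.** *Let $\pi\in\Pi$ and let $Q$ be Lipschitz. Let $f(z,m)\in[0,1]$ be $L_r$-Lipschitz in $m$, and put $F=N^{-1}\sum_if(z_h^i,m_h)$. Under $\mathbb P^{\pi,Q}$, for all $p\ge1$,*

$$
\|m_h-\mathbb Em_h\|_p+\|F-\mathbb EF\|_p\le C\sqrt{p/N}.
$$

*Proof.* **Step 1: Coupling.** Define a single-agent process $\tilde z_t$ recursively by evaluating the kernels at $m_t^\infty=\mathbb E\phi(\tilde s_t)$. Give each agent a copy of this process with the same initial state. While an agent agrees with its copy, couple each draw maximally. After they separate, draw independently. Make these draws conditionally independent across agents. The copies are then i.i.d.

Let $v_t=|m_t-m_t^\infty|$, and let $X_h$ count the agents that separate during steps $t<h$. Each of the at most two draws in step $t$ separates an agent with conditional probability at most $Lv_t$. A Bernoulli variable $I$ with mean $\theta$ has $\mathbb Ee^I\le e^{2\theta}$. Hence

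$$
W_h=X_h-4LN\sum_{t<h}v_t\quad\text{satisfies}\quad\mathbb Ee^{W_h}\le1 .
$$

So $W_h^+$ has an exponential tail. Since $W_h^+\le N$, we get $\|W_h^+/N\|_p\le\|(W_h^+/N)^{1/2}\|_p\le C\sqrt{p/N}$.

**Step 2: Gronwall.** Let $\tilde m_h$ be the mean field of the copies. Then $v_h\le|\tilde m_h-m_h^\infty|+X_h/N$. By (8),

$$
\|v_h\|_p\le C\sqrt{p/N}+4L\sum_{t<h}\|v_t\|_p .
$$

Since $HL=c_0$, both $\|v_h\|_p$ and $\|X_h/N\|_p$ are at most $C\sqrt{p/N}$.

Finally, $F$ differs from the i.i.d. average $N^{-1}\sum_if(\tilde z_h^i,m_h^\infty)$ by at most $X_{h+1}/N+L_rv_h$. Apply (8) to that average. Centering $m_h$ and $F$ at their own means costs at most a factor two. ∎

**Lemma B.2.** *Let $\pi\in\Pi$ and let $Q$ be Lipschitz. If a pair $(\pi',Q')$ satisfies $\mathrm{KL}(\mathbb P^{\pi',Q'}\|\mathbb P^{\pi,Q})\le N\varepsilon$, then*

$$
\mathrm{TV}(d_h^{\pi',Q'},d_h^{\pi,Q})\le C\sqrt\varepsilon,\qquad|J_{Q'}(\pi')-J_Q(\pi)|\le C\bar H\sqrt\varepsilon .
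$$

*Proof.* The moment bounds of Lemma B.1 imply $\log\mathbb E^{\pi,Q}e^{\lambda(F-\mathbb EF)}\le C\lambda^2/N$ for all real $\lambda$ (Vershynin, 2018, Proposition 2.5.2). The Donsker–Varadhan inequality gives

$$
\lambda\big(\mathbb E^{\pi',Q'}F-\mathbb E^{\pi,Q}F\big)\le N\varepsilon+C\lambda^2/N .
$$

Take $\lambda=\pm N\sqrt\varepsilon$. By exchangeability, the choices $f=\mathbf 1_E(z)$ and $f=r_h$ give the two claims. ∎

**Lemma B.3.** *For $\pi\in\Pi$ and Lipschitz $Q$,*

$$
|J(\pi)-J_Q(\pi)|\le C\bar H^2\max_{h\le H-2}\mathbb E^{\pi,P}\,\mathrm{TV}(P_h,Q_h)(z_h^1,m_h).
$$

*Proof.* Let $V_h$ be the value of $\pi$ in model $Q$ from a joint state at step $h$. Couple runs from two joint states agent by agent, using maximal couplings. Let $p_t$ be the expected fraction of agents whose states differ at step $t$.

The mean fields differ by at most $p_t$ in expectation. Hence $p_{t+1}\le(1+2L)p_t$, and the expected average rewards differ by at most $(1+L+L_r)p_t$. Changing one agent's state therefore changes $V_h$ by at most $\Lambda/N$, where $\Lambda=(1+L+L_r)e^{2c_0}\bar H$.

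Telescoping the Bellman equation gives

$$
J(\pi)-J_Q(\pi)=\sum_{h\le H-2}\gamma^{h+1}\,\mathbb E^{\pi,P}\int V_{h+1}\,d\Big(\bigotimes_iP_h(\cdot\mid z_h^i,m_h)-\bigotimes_iQ_h(\cdot\mid z_h^i,m_h)\Big).
$$

A coordinatewise maximal coupling bounds the absolute value of the integral by $\frac\Lambda N\sum_i\mathrm{TV}(P_h,Q_h)(z_h^i,m_h)$. Exchangeability finishes the proof. ∎

### B.2 Proof of Proposition 4.1: Extrapolation

For a polynomial $\psi$ on $\mathbb R^D$ with homogeneous parts $\psi_j$, let $\|\psi\|=\max_j\sup_{|v|\le1}|\psi_j(v)|$.

**Lemma B.4.** *There are $c_*>0$ and $N_0$, depending only on $k,D,\sigma$, such that the following holds for $N\ge N_0$. Let $\xi=N^{-1/2}\sum_{i=2}^NY_i$, where the $Y_i\in\mathbb R^D$ are independent and centered, with $|Y_i|\le1$ and $\mathrm{Cov}(Y_i)\succeq\sigma^2I$. If $\deg\psi<k$, $0\le g\le1$ and $\mathbb E[1-g(\xi)]\le c_*$, then*

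$$
\mathbb E[g(\xi)\psi(\xi)^2]\ge c_*\|\psi\|^2 .
$$

*Proof.* Otherwise there is a sequence of examples with $N\to\infty$, $\|\psi\|=1$, $\mathbb E[1-g]\to0$ and $\mathbb E[g\psi^2]\to0$. For every $t>0$,

$$
\Pr(|\psi(\xi)|>t)\le\mathbb E[1-g]+\mathbb E[g\psi^2]/t^2\to0 .
$$

Pass to a subsequence along which $\psi\to\psi_\infty\ne0$ and $\mathrm{Cov}(\xi)\to\Sigma\succeq\sigma^2I$. By Lindeberg's theorem, $\xi$ converges in law to $Z\sim\mathcal N(0,\Sigma)$. The polynomials converge locally uniformly, so $\psi(\xi)$ converges in law to $\psi_\infty(Z)$. Thus $\psi_\infty(Z)=0$ almost surely. This is impossible, because $Z$ has a positive density. ∎

*Proof of the proposition.* We first construct a random variable $\zeta$ under the admissible pair. It determines $z$, a center $\bar m\in\mathbb M$ and a local error $\eta\ge0$. Some of its values are called *good*. We will show that

$$
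\mathbb E\eta^2\le C\varepsilon_0,\qquad\Pr(\zeta\text{ is not good})\le Cq,\qquad\|\bar m-\phi(d_0)\|_p\le C\sqrt{p/N}. \tag{9}
$$

We will also show that for good $\zeta$ and every $y\in\mathbb M$, with $v=|y-\bar m|$,

$$
U(z,y)\le C\Big[\eta+\sum_{j=1}^{k-1}v^j\min\{L,N^{j/2}\eta\}+L_k(v+N^{-1/2})^k\Big]. \tag{10}
$$

For $k=1$, take $\zeta=(z,m)$, $\bar m=m$ and $\eta^2=g(z,m)U(z,m)^2$. Call $\zeta$ good if $g(z,m)\ge1/2$. Then (9) follows from Markov's inequality and Lemma B.1, and (10) follows from the Lipschitz property. Steps 1 and 2 treat $k\ge2$.

**Step 1: Isolating the fluctuation.** Let $\mathcal F$ consist of all states and actions before step $h$, together with $s_h^1$. Put $\zeta=(\mathcal F,a_h^1)$ and $\bar m=\mathbb E[m_h\mid\mathcal F]$. Jensen's inequality and Lemma B.1 give the last bound in (9).

Given $\mathcal F$, the states $s_h^2,\dots,s_h^N$ are independent. So the conditional law of $\sqrt N(m_h-\bar m)$ satisfies the hypotheses of Lemma B.4.

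Let $\nu$ be the conditional law of $m_h$ given $\mathcal F$. Draw $m^\circ\sim\nu$ conditionally independently of $a_h^1$. If $\beta'$ is the policy of the admissible pair, then (A3) gives

$$
\nu(dm)\,\beta'_h(da\mid s_h^1,m)\ \ge\ \kappa\,\nu(dm)\int\beta'_h(da\mid s_h^1,y)\,\nu(dy).
$$

Thus the law of $(\zeta,m_h)$ dominates $\kappa$ times the law of $(\zeta,m^\circ)$. Define

$$
\eta^2=\mathbb E[g(z,m^\circ)U(z,m^\circ)^2\mid\zeta],
$$

and call $\zeta$ good if $\mathbb E[1-g(z,m^\circ)\mid\zeta]\le c_*$. Then $\mathbb E\eta^2\le\varepsilon_0/\kappa$, and $\zeta$ fails to be good with probability at most $q/(\kappa c_*)$. This proves (9).

**Step 2: Bounding the Taylor coefficients.** Fix a good $\zeta$ and a Borel set $E$. By (A2),

$$
(Q_h-Q'_h)(E\mid z,y)=\sum_{j=0}^{k-1}f_j(y-\bar m)+R(y),\qquad|R(y)|\le2L_k|y-\bar m|^k,
$$

where $f_j$ is homogeneous of degree $j$, and $\|f_j\|\le2L$ for $j\ge1$. Put $\psi=\sum_jN^{-j/2}f_j$ and $\xi=\sqrt N(m^\circ-\bar m)$. Then

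$$
|\psi(\xi)|\le U(z,m^\circ)+2L_kN^{-k/2}|\xi|^k .
$$

Lemma B.4 and (8), applied conditionally on $\zeta$, give $\|\psi\|\le C(\eta+L_kN^{-k/2})$. Therefore

$$
|f_0|\le C(\eta+L_kN^{-k/2}),\qquad\|f_j\|\le C\big(\min\{L,N^{j/2}\eta\}+L_kN^{(j-k)/2}\big)\quad(j\ge1).
$$

Insert these bounds in the expansion and use $v^jN^{(j-k)/2}\le(v+N^{-1/2})^k$. The resulting bound does not depend on $E$. Taking the supremum over $E$ proves (10).

**Step 3: Changing the single-agent law.** The measure $d\wedge Bd_0$ has total mass $1-O_B(d\|d_0)$. Let $w\le B$ be its density with respect to $d_0$, and let $\theta\le1$ be its density with respect to $d$.

Given $(z',m')$, let an event $\mathcal C$ occur with probability $\theta(z')$. On $\mathcal C$, draw $\zeta$ from its conditional law given $z=z'$. The law of $\zeta$ on $\mathcal C$ is then $w(z)$ times its original law. By (9),

$$
\Pr(\mathcal C^c)=O_B(d\|d_0),\qquad\Pr(\mathcal C,\ \zeta\text{ is not good})\le CBq,\qquad\|\mathbf 1_{\mathcal C}\eta\|_2\le C\sqrt{B\varepsilon_0}.
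$$

Put $t=\log(eB)$. Since $w\le B$ and $\mathbb Ew\le1$, we have $\|w\|_{t/(t-1)}\le B^{1/t}\le e$. Hölder's inequality under the original law gives

$$
\mathbb E\big[w\,|\bar m-\phi(d_0)|^{2k}\big]\le e\,\|\bar m-\phi(d_0)\|_{2kt}^{2k}\le C(t/N)^k .
$$

Lemma B.1 also gives $\|m'-\phi(d)\|_{2k}\le C/\sqrt N$. Hence $v=|m'-\bar m|$ satisfies $\|\mathbf 1_{\mathcal C}v\|_{2k}\le C\rho$. By Cauchy–Schwarz,

$$
\mathbb E\big[\mathbf 1_{\mathcal C}\,v^j\min\{L,N^{j/2}\eta\}\big]\le C\rho^j\min\{L,\sqrt{B\varepsilon_0N^j}\}.
$$

Apply (10) with $y=m'$ when $\mathcal C$ occurs and $\zeta$ is good, and use $U\le1$ otherwise. Taking expectations and using $N^{-1/2}\le\rho$ proves the proposition. ∎

### B.3 Proof of Theorem 4.2: Higher-order Planning Guarantee

By (2), $P\in\mathcal V$. Thus for every $\pi\in\Pi$,

$$
J(\hat\pi)\ge\inf_{Q\in\mathcal V}J_Q(\hat\pi)\ge\inf_{Q\in\mathcal V}J_Q(\pi). \tag{11}
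$$

We also use the following consequence of $(\rho+t)^j\le2^j(\rho^j+t^j)$ and $L\le c_0$:

$$
\Psi(\rho+t,x)\le C\big(\Psi(\rho,x)+t\big)\qquad(0\le t\le1). \tag{12}
$$

Fix $Q\in\mathcal V$, and let $\beta'$ be a policy witnessing (3).

**Step 1: Consistent environments have similar marginals.** Apply Lemma B.2 with the reference pair $(\hat\beta,\hat P)$, once to $(\beta,P)$ and once to $(\beta',Q)$. The triangle inequality gives

$$
t:=\max_h\mathrm{TV}(d_h^{\beta',Q},d_h^\beta)\le C\sqrt\varepsilon,\qquad|J_Q(\beta')-J(\beta)|\le C\bar H\sqrt\varepsilon. \tag{13}
$$

Consequently, for $h\le H-2$,

$$
O_B(d_h^\pi\|d_h^{\beta',Q})\le O_B(\pi)+Bt,\qquad|\phi(d_h^\pi)-\phi(d_h^{\beta',Q})|\le\Delta(\pi)+t .
$$

**Step 2: Extrapolating to the comparator.** By the chain rule and exchangeability, (3) states that

$$
\sum_h\mathbb E^{\beta',Q}\,\mathrm{KL}(\beta'_h\|\hat\beta_h)+\sum_h\mathbb E^{\beta',Q}\,\mathrm{KL}(Q_h\|\hat P_h)\le\varepsilon, \tag{14}
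$$

where the kernels are evaluated at agent 1. Pinsker's inequality gives $\mathbb E^{\beta',Q}\mathrm{TV}(Q_h,\hat P_h)^2\le\varepsilon$.

Apply Proposition 4.1 with the admissible pair $(\beta',Q)$, the models $Q$ and $\hat P$, and $g=1$. Draw $(z',m')$ under $(\pi,P)$. By Step 1 and (12),

$$
\mathbb E^{\pi,P}\,\mathrm{TV}(Q_h,\hat P_h)\le O_B(\pi)+C\big[B\sqrt\varepsilon+\Psi(\rho,B\varepsilon)\big].
$$

The same bound holds with $P$ in place of $Q$, because $P\in\mathcal V$. So $\mathbb E^{\pi,P}\mathrm{TV}(P_h,Q_h)$ is at most twice the right side. Lemma B.3 and (11) give (5).

**Step 3: Comparison with the behavior policy.** The first sum in (14) equals $N^{-1}\mathrm{KL}(\mathbb P^{\beta',Q}\|\mathbb P^{\hat\beta,Q})$. Lemma B.2 therefore gives $|J_Q(\hat\beta)-J_Q(\beta')|\le C\bar H\sqrt\varepsilon$. Together with (13), this yields $J_Q(\hat\beta)\ge J(\beta)-C\bar H\sqrt\varepsilon$ for every $Q\in\mathcal V$. Taking $\pi=\hat\beta$ in (11) proves (6). ∎

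### B.4 Proof of Corollary 4.3: Arbitrary Comparators

Write $d_h^*=d_h^{\pi^*}$.

**Part (i).** In the expected reward at step $h$, replace $m_h$ by its mean. This costs at most $L_r\omega$ under $\pi^*$. By Lemma B.1, it costs at most $CL_r/\sqrt N$ under any $\pi\in\Pi$. Hence

$$
|J(\pi^*)-J(\pi)|\le\bar H\Big[L_r\big(\omega+C/\sqrt N\big)+(1+L_r)\max_h\mathrm{TV}(d_h^*,d_h^\pi)\Big]. \tag{15}
$$

Take $\pi=\beta$ and apply (6).

**Part (ii).** Let $\bar\pi_h(\cdot\mid s)$ be the conditional law of the action given the state under $d_h^*$. This policy ignores $m$, so it lies in $\Pi$. The distance $t_h=\mathrm{TV}(d_h^*,d_h^{\bar\pi})$ equals the distance between the two state marginals, and $t_0=0$.

Replacing $m_h$ by its mean in the transition kernels gives

$$
t_{h+1}\le(1+L)t_h+L\big(\omega+C/\sqrt N\big).
$$

So $t=\max_ht_h\le C(\omega+N^{-1/2})$. Moreover, $O_B(\bar\pi)\le O_B(\pi^*)+t$ and $\Delta(\bar\pi)\le\Delta(\pi^*)+t$. Apply (5) to $\bar\pi$, and then use (12) and (15). ∎

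### B.5 Proof of Theorem 4.4: Episode-level Accuracy

**Step 1: From episodes to transitions.** Fix $Q\in\mathcal V$ and its policy $\beta'$. Expectations in this step are under $\mathbb P^{\beta,P}$.

For each action or transition draw in an episode, take the square root of the likelihood ratio of $(\beta',Q)$ to $(\beta,P)$, using absolutely continuous parts. Let $Z$ be the product of these factors. Then $\mathbb EZ\ge1-\delta$ and $\mathbb EZ^2\le1$. Put

$$
Y=\sum_{h,i}\mathrm{TV}(P_h,Q_h)(z_h^i,m_h)^2 .
$$

Each transition factor has conditional mean at most $\sqrt{1-\mathrm{TV}^2}\le e^{-\mathrm{TV}^2/2}$. Each action factor has conditional mean at most one. Hence $\mathbb E[Ze^{Y/2}]\le1$, which implies $\mathbb E[ZY]\le2\delta$. Also $\mathbb E(1-Z)^2\le2\delta$. The event $G=\{Z\ge1/2\}$ therefore satisfies

$$
\Pr(G^c)\le8\delta,\qquad\mathbb E[Y\mathbf 1_G]\le4\delta .
$$

The event $G$ is invariant under permutations of the agents. So Proposition 4.1 applies to the admissible pair $(\beta,P)$ and the models $P,Q$, with $g=\Pr(G\mid z_h^1,m_h)$, $q=8\delta$ and $\varepsilon_0=4\delta/N$. Lemma B.3 and (11) give (7).

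**Step 2: The two confidence sets.** In case (i), $P\in\mathcal V$ by assumption. The bound $\mathsf h^2\le\mathrm{KL}/2$ and the triangle inequality through $\hat{\mathbb P}$ give $\delta=2N\varepsilon$.

In case (ii), let $\Lambda_Q$ be the likelihood ratio of $Q$ to $P$ on the observed transitions. Put $\mathsf h_Q^2=\mathsf h^2(\mathbb P^{\beta,P},\mathbb P^{\beta,Q})$. Then $\mathbb E\Lambda_Q\le1$ and $\mathbb E\Lambda_Q^{1/2}\le e^{-n\mathsf h_Q^2}$. By Markov's inequality and a union bound, with probability at least $1-p$, every $Q\in\mathcal M$ satisfies

$$
\Lambda_Q\le e^\ell,\qquad\Lambda_Q^{1/2}\le e^{\ell-n\mathsf h_Q^2}.
$$

The first inequality puts $P$ in $\mathcal V$. Every $Q\in\mathcal V$ has $\Lambda_Q\ge e^{-\ell}$, so the second gives $\mathsf h_Q^2\le3\ell/(2n)$. ∎

### B.6 Proof of Theorem 4.5: Optimality

Constants in this proof depend only on $k$.

**Step 1: The instances.** A state is a pair $(y,u)\in\{0,1\}^2$, with $\phi(y,u)=y$. Actions are binary. Initially $y\sim\mathrm{Ber}(1/2)$ and $u\sim\mathrm{Ber}(4\Delta)$ are independent, and afterwards $u=0$. The only nonzero reward is $r_2=y_2$.

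Put $x=m_1-1/2$. The models $P_+$ and $P_-$ are

$$
y_1\sim\mathrm{Ber}\big(\tfrac12+\tfrac14u_0(2a_0-1)\big),\qquad y_2\sim\mathrm{Ber}\big(\tfrac12\pm a_1f(x)\big).
$$

The learned model $\hat P$ is the same with $f=0$. The behavior policy is uniform at steps $0$ and $2$, and it chooses $a_1=1$ with probability $2/B$.

For a small constant $\lambda>0$, the function $f$ is one of the following $k+1$ choices:

$$
f(x)=\theta_jx^j,\quad\theta_j=\lambda\min\{1,\sqrt{B\varepsilon N^j}\}\quad(0\le j<k),\qquad\text{or}\qquad f(x)=\lambda(x-\Delta/2)_+^k .
$$

For small $\lambda$, we have $|f|\le1/4$ on $[-\frac12,\frac12]$, and all three models are $k$-smooth with $L=L_k=1$. Every Bernoulli parameter for $y$ lies in $[\frac14,\frac34]$. So (A3) holds with $\sigma^2=3/16$ and $\kappa=1$.

Every policy has $|\mathbb Ex|\le\Delta$, and hence $\Delta(\pi)\le\Delta$. At step $0$, $d_0^\pi\le2d_0^\beta$. At step $1$, each pair $(y,a)$ has probability at least $1/B$ under $\beta$. Thus $O_B(\pi)=0$.

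**Step 2: The sign is hidden.** Under $\beta$, the variables $y_1^i$ are i.i.d. $\mathrm{Ber}(1/2)$. By (8), $\mathbb Ex^{2j}\le CN^{-j}$. By Hoeffding's inequality, $\Pr(x>\Delta/2)\le e^{-N\Delta^2/2}\le\varepsilon$. Therefore $\mathbb Ef(x)^2\le C\lambda^2B\varepsilon$ for the monomials, and $\mathbb Ef(x)^2\le\lambda^2\varepsilon$ for the last choice.

For $p,p'\in[\frac14,\frac34]$, we have $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(p'))\le\frac{16}3(p-p')^2$. So under $\beta$, the divergence between the episode laws of any two of $P_+,P_-,\hat P$ is at most

$$
22N\cdot\frac2B\,\mathbb Ef(x)^2\le C\lambda^2N\varepsilon .
$$

For small $\lambda$, (2) thus holds for both signs. Since $nN\varepsilon\le1$, Pinsker's inequality lets us also choose $\lambda$ so that the laws of the two datasets are within $4^{-k}/8$ in total variation.

**Step 3: The sign matters.** For any policy, including a centralized one, define

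$$
G(\pi)=\mathbb E^\pi\Big[\frac1N\sum_ia_1^if(x)\Big].
$$

This quantity does not depend on the sign, and $J_{P_\pm}(\pi)=\gamma^2(\frac12\pm G(\pi))$.

Let $\pi^+$ choose $a_0=1$ when $u_0=1$, and let $\pi^-$ choose $a_0=0$ when $u_0=1$. Both choose $a_1=1$ and otherwise follow $\beta$. Under $\pi^\pm$, the variables $y_1^i$ are i.i.d. $\mathrm{Ber}(\frac12\pm\Delta)$. If $K$ is large, (8) gives

$$
\|x\mp\Delta\|_k\le\Delta/(4k)\quad\text{under }\pi^\pm. \tag{16}
$$

Under any policy, the conditional mean of $x$ given step $0$ is at most $\frac1{4N}\sum_iu_0^i$ in absolute value. Two applications of (8) then give $\|x\|_k\le\Delta+C/\sqrt N\le2\Delta$.

Put $\Gamma=G(\pi^+)$. For a monomial, the binomial expansion and (16) give

$$
\Gamma\ge\theta_j\Delta^j\Big(2-\big(1+\tfrac1{4k}\big)^j\Big)\ge\tfrac12\theta_j\Delta^j .
$$

For the last choice, Jensen's inequality gives $\Gamma\ge\lambda(\Delta/2)^k$. In each case, $\|x\|_k\le2\Delta$ implies $\sup_\pi|G(\pi)|\le4^k\Gamma$.

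Let $\mathbb E_\pm$ denote expectation over the data and the planner's randomness under $P_\pm$. By Step 2,

$$
|\mathbb E_+G(\hat\pi)-\mathbb E_-G(\hat\pi)|\le\Gamma/4. \tag{17}
$$

**Step 4: Part (i).** Under $P_+$, compare with $\pi^+$. Under $P_-$, compare with a policy in $\Pi$ that always chooses $a_1=0$. By (17), the two expected gaps sum to at least

$$
\gamma^2\big(\Gamma-\mathbb E_+G(\hat\pi)+\mathbb E_-G(\hat\pi)\big)\ge\tfrac34\gamma^2\Gamma .
$$

One of them is therefore at least $\frac38\gamma^2\Gamma$. Choose the function $f$ that corresponds to the largest of the $k+1$ terms in the claimed bound. This proves (i).

**Step 5: Part (ii).** Take $f(x)=\lambda(x-\Delta/2)_+^k$, and delete the factor $a_1$ from the transition and from $G$. Let $\pi^\pm$ now follow $\beta$ at step $1$. Since $\mathbb Ef(x)^2\le\lambda^2\varepsilon$ under $\beta$, the conclusions of Steps 2 and 3 still hold.

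The function $f$ is nondecreasing. By stochastic domination, $\pi^+$ maximizes $G$ and $\pi^-$ minimizes it. So $\pi^\pm$ is optimal in $P_\pm$. The occupancies of both policies at steps $0$ and $1$ are at most twice those of $\beta$, so $O_2(\pi^\pm)=0$.

Couple one agent's trajectories under $\pi^\pm$ and $\beta$. The first actions differ with probability $2\Delta$. Otherwise the trajectories can first differ only at $y_2$, which has probability at most $2\lambda(2\Delta)^k\le\Delta$. Thus $\epsilon_{\rm off}(\pi^\pm)\le3\Delta$.

Finally, (16) gives

$$
G(\pi^-)\le\lambda\,\mathbb E^{\pi^-}|x+\Delta|^k\le\lambda(\Delta/4)^k\le\Gamma/2 .
$$

By (17), the two expected gaps sum to at least $\gamma^2\big(\Gamma-G(\pi^-)-\Gamma/4\big)\ge\gamma^2\Gamma/4$. Since $\Gamma\ge\lambda(\Delta/2)^k$, this proves (ii). ∎
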